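# A SHORT PROOF OF JOINT BAYESIAN VARIABLE AND DAG SELECTION CONSISTENCY FOR REGRESSION WITH NETWORK-STRUCTURED COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cao and Lee (2021) study a high-dimensional regression whose covariates follow a Gaussian directed acyclic graph (DAG) model. Their main theorem says that the posterior probability of the true variables and the true DAG tends to one. This paper proves it from one deterministic inequality and one moment of a beta distribution. The same argument covers the response and the DAG, known and unknown error variance, and false inclusions and omissions. It retains the threshold $\alpha_1>2$ for the edge probability and gives the sharp exponent in the convergence rate. Three of the original hyperparameter requirements have to be made precise, and examples show that the theorem is false otherwise.

*Key words and phrases:* DAG-Wishart prior, fractional moment, strong selection consistency.

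## 1. Introduction

A regression with far more predictors than observations raises two selection problems: which predictors affect the response, and how the predictors depend on each other. Spike and slab priors are a standard Bayesian tool for the first (George and McCulloch, 1993; Narisetty and He, 2014). For the second, the DAG-Wishart priors of Ben-David et al. (2016) give explicit posterior graph probabilities, whose consistency was shown by Cao, Khare and Ghosh (2019).

Peterson, Stingo and Vannucci (2016) linked the two problems through a Markov random field (MRF) prior that rewards the selection of neighboring predictors. Cao and Lee (2021) built a DAG version of that model. Their main result, Theorem 4, is joint strong selection consistency. They reach it after separate posterior ratio theorems for the DAG, for the variables and for the pair, and then extend it to unknown variance in their Corollary 1. I follow the main text of their arXiv version. Their supplement was not consulted, and none of their results is used below.

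Several other methods are available for related priors. Yang, Wainwright and Jordan (2016) bound posterior ratios uniformly and then count models. Martin, Mess and Walker (2017) compute moments of likelihood ratios for a fractional posterior with a data-centered prior. Lee, Lee and Lin (2019) carry this method to DAGs, using noncentral chi-square bounds. Rossell (2022) integrates chi-square and $F$ tails, and Zhou and Chang (2023) construct improving local moves. These arguments treat a wrong model differently according to whether it contains the true one.

In this paper that distinction is not needed. Regard the response as an extra vertex, so that the problem consists of $p+1$ regressions. Let $T$ be the true support in one of them, and let $S$ be a competitor with $r=|S\triangle T|$ errors. One inequality shows that every error, whether an inclusion or an omission, costs essentially the full prior penalty. What $S$ can gain is bounded by a pure-noise statistic whose reciprocal has a central beta law with $r$ degrees of freedom. A moment of order just below one then sums over all competitors.

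The proof needs no noncentral distributions, no union bound over models and no eigenvalue bounds for large models. Its only concentration input is the usual chi-square tail bound.

The individual tools are known. The moment calculation is closest to those of Martin, Mess and Walker (2017) and Lee, Lee and Lin (2019), although here the fractional power appears only in the proof. Taking such a power term by term is a classical device, used for posterior consistency by Walker (2004). Comparing supports through their intersection is familiar from Wainwright (2009), and setting aside large models from Yang, Wainwright and Jordan (2016). The convexity step is a form of the basic inequality of penalized least squares (Bühlmann and van de Geer, 2011). The contribution here is the single bound of Lemma 3, which lets these tools handle the whole problem at once.

Section 2 recalls the necessary facts about DAG models, and Section 3 describes the model and its posterior. Section 4 states the results and explains the requirements on the hyperparameters. Section 5 is a brief discussion. The lemmas and the theorem are proved in the Supplementary Material at the end.

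## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, and $\mathbb R^S$ is the set of vectors in $\mathbb R^p$ supported in $S$. The columns of the $n\times p$ design matrix $X$ are $x_1,\dots,x_p$, and $P_S$ is the orthogonal projection onto the span of $\{x_i:i\in S\}$. The symbol $\asymp$ means equality up to factors bounded away from zero and infinity.

### 2.1 Gaussian DAG models

A DAG $\mathscr D$ on the ordered vertices $1,\dots,p$ is specified by its parent sets $S_j\subseteq\{j+1,\dots,p\}$. Its Gaussian model consists of the laws $N_p(0,(LD^{-1}L^\top)^{-1})$, where $D$ is positive diagonal and the $j$th column of $L$ is $e_j-\theta_j$ with $\theta_j\in\mathbb R^{S_j}$.

If the rows of $X$ are independent draws from this law, the rows of $XL$ have covariance $D$. Since $L$ is triangular,

$$
x_j=X\theta_j+\varepsilon_j,\qquad \varepsilon_j\sim N_n(0,\sigma_j^2I_n)\ \text{ independent of }x_{j+1},\dots,x_p, \tag{2.1}
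$$

where $\sigma_j^2=D_{jj}$.

### 2.2 DAG-Wishart distribution

Fix a positive definite matrix $U$ and numbers $h_j=h_j(\mathscr D)>0$, and put

$$
g_j(\theta)=(e_j-\theta)^\top U(e_j-\theta),\qquad u_j(S)=\min_{\theta\in\mathbb R^S}g_j(\theta).
$$

The DAG-Wishart density is proportional to

$$
\prod_{j=1}^p D_{jj}^{-h_j-1-|S_j|/2}\exp\{-g_j(\theta_j)/(2D_{jj})\}.
$$

The usual shape parameters are $\alpha_j(\mathscr D)=|S_j|+2+2h_j$. A Gaussian integral followed by a gamma integral shows that the $j$th factor has total mass

$$
(2\pi)^{|S_j|/2}\,\det(U_{S_jS_j})^{-1/2}\;\Gamma(h_j)\,\{2/u_j(S_j)\}^{h_j}. \tag{2.2}
$$

## 3. Model Specification

Let $\gamma\in\{0,1\}^p$ indicate the selected variables, and let $G$ be the symmetric adjacency matrix of $\mathscr D$. In the model of Cao and Lee (2021), $X$ follows Section 2.1, $(L,D)$ has the prior of Section 2.2, and

$$
\begin{aligned}
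&Y\mid X,\beta_\gamma,\gamma\sim N_n(X_\gamma\beta_\gamma,\sigma^2I_n),\qquad \beta_\gamma\mid\gamma\sim N_{|\gamma|}(0,\tau^2\sigma^2I),\\
&\pi(\mathscr D)\propto\prod_{j=1}^p\{q/(1-q)\}^{|S_j|}\,\mathbb I(|S_j|<R),\\
&\pi(\gamma\mid\mathscr D)\propto\exp(-a|\gamma|+b\gamma^\top G\gamma)\,\mathbb I(|\gamma|<R).
\end{aligned}
$$

Here $a,\tau>0$, $b\ge0$, $0<q<1$ and $R\le p$. The variance $\sigma^2$ is either known or has an inverse-gamma prior with fixed parameters $a_0,b_0>0$. In the known case, set $b_0=0$.

Make the response vertex $0$ by writing

$$
x_0=Y,\qquad S_0=\{i:\gamma_i=1\},\qquad g_0(\theta)=2b_0+\|\theta\|^2/\tau^2 .
$$

Call $S$ *admissible for $j$* if $S\subseteq\{j+1,\dots,p\}$ and $|S|<R$. A pair $(\gamma,\mathscr D)$ is then a list $(S_0,\dots,S_p)$ of admissible sets.

Let $A_0=a$ and $U_0=\tau^{-2}I_p$. For $j\ge1$, let $A_j=\log\{(1-q)/q\}$ and $U_j=U$. Define

$$
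Q_j(S)=\min_{\theta\in\mathbb R^S}\big\{\|x_j-X\theta\|^2+g_j(\theta)\big\},\qquad
H_j(S)=\frac{\det (U_j+X^\top X)_{SS}}{\det (U_j)_{SS}} .
$$

**Lemma 1.** *The joint posterior has the form*

$$
\pi(\gamma,\mathscr D\mid Y,X)\propto e^{\zeta(\gamma,\mathscr D)}\prod_{j=0}^p w_j(S_j),\qquad |\zeta|\le bR^2,
$$

*where $w_j(S)=e^{-A_j|S|}H_j(S)^{-1/2}M_j(S)$ and*

$$
M_j(S)=\begin{cases}
\exp\{-Q_0(S)/(2\sigma^2)\}, & j=0,\ \sigma^2\text{ known},\\[2pt]
Q_0(S)^{-n/2-a_0}, & j=0,\ \sigma^2\text{ unknown},\\[2pt]
\dfrac{\Gamma(n/2+h_j)}{\Gamma(h_j)}\,u_j(S)^{h_j}\,Q_j(S)^{-n/2-h_j}, & j\ge1.
\end{cases}
$$

## 4. Joint Selection Consistency

Under the true law $\bar P$, the rows of $X$ are independent $N_p(0,\Sigma_0)$ vectors, where $\Sigma_0^{-1}=L_0D_0^{-1}L_0^\top$. The response is $Y=X\beta_0+\varepsilon_0$, with $\varepsilon_0\sim N_n(0,\sigma_0^2I_n)$ independent of $X$. The number $\sigma_0>0$ is fixed, and equals $\sigma$ when the variance is known. The other true parameters and $p$ may vary with $n$.

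Let $\gamma_0$ and $\mathscr D_0$ be the sparsity patterns of $\beta_0$ and $L_0$, and let $(T_0,\dots,T_p)$ be the corresponding list of sets. From now on $\theta_j$, $\varepsilon_j$ and $\sigma_j$ denote true values. With $\theta_0=\beta_0$, equation (2.1) holds for all $0\le j\le p$.

Write $d\ge1$ for the largest number of nonzero entries in a column of $L_0$, and $s$ for the smallest modulus of a nonzero off-diagonal entry. Write $\rho_1$ and $\rho_2$ for the smallest and largest moduli of nonzero entries of $\beta_0$. Empty minima are $\infty$ and empty maxima are $0$. The following are the five assumptions of Cao and Lee (2021).

**Assumption 1.** The eigenvalues of $\Sigma_0$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0>0$.

For $j\ge1$ we have $\sigma_j^2=(e_j-\theta_j)^\top\Sigma_0(e_j-\theta_j)\le(\Sigma_0)_{jj}$. Hence

$$
\epsilon_0(1+\|\theta_j\|^2)\le\sigma_j^2\le\epsilon_0^{-1}\qquad(j\ge1). \tag{4.1}
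$$

**Assumption 2.** Each of the following tends to zero:

$$
d\sqrt{\frac{\log p}{n}},\qquad \frac{d\log p}{ns^2},\qquad |\gamma_0|\sqrt{\frac{\log p}{n}},\qquad \frac{\log n\log p}{n\rho_1^2},\qquad \frac{\rho_2}{\sqrt{\log p}}.
$$

Put $m=\max(d,|\gamma_0|)$. Together with (4.1), this assumption gives, uniformly in $j\ge0$,

$$
|T_j|\le m=o\big(\sqrt{n/\log p}\big),\qquad \|\theta_j\|^2=O(m\log p),\qquad m\log p=o(n). \tag{4.2}
$$

**Assumption 3.** $\tau^2\asymp\sqrt{\log p}$, $\ a\asymp\alpha_1\log p$, and $bn^2/(\log n)^2=o(\log p)$.

**Assumption 4.** $q=O(p^{-\alpha_1})$ for a constant $\alpha_1>0$, $\ R\asymp n/\log n$, and $bR^2=o(\log p)$.

Since $R\le p$, it follows that $\log n=O(\log p)$. Also $m=o(R)$, so the true sets are admissible for large $n$.

**Assumption 5.** The numbers $h_j(\mathscr D)>0$ are uniformly bounded above, and the eigenvalues of $U$ lie in a fixed interval $[\delta_1,\delta_2]\subset(0,\infty)$.

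Read literally, these assumptions allow any constant in front of $\log p$ in $a$, an arbitrarily small $q$, and shape parameters that single out the true DAG for a penalty. Each possibility makes the consistency theorem false, as Section 4.3 shows. They are excluded as follows.

**Condition 1.**

1. For a constant $\alpha_0>1$ and all large $n$, $\ a\ge\alpha_0\log p$.
2. $\log(1/q)=o(ns^2)$.
3. The number $h_j(\mathscr D)=h_j(S_j)$ depends on $\mathscr D$ only through the parents of $j$, and $h_j(S)/h_j(T_j)$ is uniformly bounded above.

**Remark 1.** Condition 1 is automatic under the natural reading of the assumptions with $\alpha_1>2$, namely $a/(\alpha_1\log p)\to1$, $q\asymp p^{-\alpha_1}$ and $\alpha_j(\mathscr D)=|S_j|+\text{constant}$. More generally, part 2 follows from Assumption 2 whenever $q\ge p^{-C}$ for a constant $C$.

### 4.1 A single bound for posterior ratios

For $W\subseteq\{j+1,\dots,p\}$, let $Z_j(W)=\|\varepsilon_j-P_W\varepsilon_j\|^2$. The next lemma provides the only event used in the proof.

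**Lemma 2.** *Under Assumptions 1 and 2, with $p\to\infty$, there are numbers $m^*\asymp\sqrt{n/\log p}$ and events $\mathcal E$ with $\bar P(\mathcal E)\to1$ on which the following hold uniformly.*

*(a) $\|x_i\|^2=(1+o(1))\,n(\Sigma_0)_{ii}$ for $1\le i\le p$.*

*(b) $\|Xv\|^2\ge n\epsilon_0\|v\|^2/2$ for every $v$ with at most $m^*$ nonzero entries.*

*(c) $\|P_W\varepsilon_j\|^2=o(n)$ and $Z_j(W)=(1+o(1))\,n\sigma_j^2$ whenever $0\le j\le p$, $W\subseteq\{j+1,\dots,p\}$ and $|W|\le m^*$.*

On this event, every competitor $S$ is controlled by the statistic

$$
F_j(S)=\frac{Z_j(S\cap T_j)}{Z_j(S\cup T_j)}\ \ge 1,
$$

whose law does not involve the regression coefficients.

**Lemma 3.** *Suppose that Assumptions 1–5 and Condition 1 hold with $\alpha_1>2$, and fix $0<\eta<1/3$. For all large $n$, on $\mathcal E$, every $j$ and every admissible $S\ne T_j$ satisfy*

$$
\frac{w_j(S)}{w_j(T_j)}\le e^{-(1-\eta)A_j|S\triangle T_j|}\;F_j(S)^{(1+2\eta)n/2}.
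$$

### 4.2 Strong selection consistency of $\gamma$ and $\mathscr D$

The following is Theorem 4 of Cao and Lee (2021) together with their Corollary 1, with a rate added.

**Theorem 1.** *Suppose that Assumptions 1–5 and Condition 1 hold with $\alpha_1>2$. Whether $\sigma^2$ is known or has an inverse-gamma prior,*

$$
\pi(\gamma_0,\mathscr D_0\mid Y,X)\xrightarrow{\ \bar P\ }1 .
$$

*More precisely, $1-\pi(\gamma_0,\mathscr D_0\mid Y,X)=o_{\bar P}(p^{-\delta})$ for every $0<\delta<\min(\alpha_0-1,\alpha_1-2)$.*

Every posterior ratio of a wrong pair to the true pair is at most $\pi(\gamma_0,\mathscr D_0\mid Y,X)^{-1}-1$. This gives posterior ratio consistency at once.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$
\max_{(\gamma,\mathscr D)\ne(\gamma_0,\mathscr D_0)}\frac{\pi(\gamma,\mathscr D\mid Y,X)}{\pi(\gamma_0,\mathscr D_0\mid Y,X)}\xrightarrow{\ \bar P\ }0,
$$

*and the posterior mode is $(\gamma_0,\mathscr D_0)$ with probability tending to one.*

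### 4.3 Behavior of the posterior when the conditions fail

The examples in this section use only Lemmas 1 and 2, and play no part in the proof of Theorem 1. Each modifies the following configuration, which satisfies all its hypotheses:

$$
\begin{gathered}
p=\lceil e^{\sqrt n}\rceil,\quad \Sigma_0=U=I_p,\quad \beta_0=0,\quad \sigma=\sigma_0=1,\quad \tau^2=\sqrt{\log p},\\
R=\lceil n/\log n\rceil,\quad b=0,\quad a=3\log p,\quad q=p^{-3},\quad h_j\equiv1 .
\end{gathered}
$$

Here $u_j\equiv1$ and $Q_j(\{i\})\le Q_j(\emptyset)$. On $\mathcal E$ we also have $H_j(\{i\})=p^{o(1)}$, so

$$
w_j(\{i\})/w_j(\emptyset)\ge e^{-A_j}p^{-o(1)}\qquad(0\le j<i\le p). \tag{4.3}
$$

**Example 1 (the exponents).** Take $a=\alpha_0\log p$ and $q=p^{-\alpha_1}$ with any $\alpha_0,\alpha_1>0$. Summing (4.3) shows that the posterior odds against the truth are at least

$$
p^{1-\alpha_0-o(1)}+p^{2-\alpha_1-o(1)}.
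$$

Thus the rate exponent in Theorem 1 cannot be increased, and the posterior probability of the truth tends to zero if $\alpha_0<1$ or $\alpha_1<2$. The choice $\alpha_0=1/2$, $\alpha_1=3$ violates only part 1 of Condition 1.

**Example 2 (very small $q$).** Add one true edge by setting $(L_0)_{21}=-1$, and take $q=e^{-n^2}$. Only part 2 of Condition 1 fails. On $\mathcal E$ we have $Q_1(\emptyset)=O(n)$, while $Q_1(\{2\})\ge1$ and $H_1(\{2\})\ge1$. Hence

$$
w_1(\emptyset)/w_1(\{2\})\ge\exp\{n^2-O(n\log n)\}\to\infty .
$$

**Example 3 (the shape parameters).** Take $h_j(\mathscr D_0)=2$ for every $j$, and keep $h_j=1$ for all other DAGs. On $\mathcal E$, this multiplies the weight of the truth by

$$
\prod_{j=1}^p\frac{n/2+1}{1+\|x_j\|^2}\le(2/3)^p .
$$

Alternatively, take $h_1(\emptyset)=e^{-p}$ and keep all other values equal to one. This multiplies $w_1(\emptyset)$ by $O(e^{-p})$. In both cases, (4.3) shows that the posterior ratio of the one-edge DAG $2\to1$ to the truth diverges. So neither half of part 3 of Condition 1 can be dropped.

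**Example 4 (the posterior mode).** Theorems 1 and 3 of Cao and Lee (2021) state posterior ratio consistency for every $\alpha_1>0$. This fails for $q=p^{-\alpha_1}$ with $\alpha_1<2$, so Corollary 1 cannot be extended to that range.

Let $c_{ij}$ be the cosine of the angle between $x_i$ and $x_j$, for $1\le j<i\le p$. On $\mathcal E$,

$$
\frac{w_j(\{i\})}{w_j(\emptyset)}
=p^{-\alpha_1-o(1)}\Big\{1-\frac{(x_i^\top x_j)^2}{(1+\|x_i\|^2)(1+\|x_j\|^2)}\Big\}^{-n/2-1}
\ge p^{-\alpha_1-o(1)}e^{(1-o(1))nc_{ij}^2/2}.
$$

Fix $\alpha_1<\alpha'<2$. By rotation invariance, the events $\{nc_{ij}^2>2\alpha'\log p\}$ are pairwise independent, and $c_{ij}^2$ has the law of $\chi_1^2/(\chi_1^2+\chi_{n-1}^2)$ with independent chi-square variables. Restricting to $\chi^2_{n-1}\le n$ shows that each event has probability at least $p^{-\alpha'-o(1)}$.

The number of these events that occur has mean tending to infinity and variance at most its mean. By Chebyshev's inequality, with probability tending to one some posterior ratio exceeds $p^{\alpha'-\alpha_1-o(1)}$.

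## 5. Discussion

The proof is short for three reasons. The MRF prior changes posterior ratios only by a factor $p^{o(1)}$, so the problem separates into regressions. Refitting only the coefficients in $S\cap T_j$ puts omissions and false inclusions into the same inequality. Finally, a fractional moment sums over all wrong models without loss in the exponent.

The two thresholds count the possible single errors: there are $p$ variables and about $p^2/2$ edges. The boundary values $\alpha_0=1$ and $\alpha_1=2$ are not treated here.

## Supplementary Material

Constants and all $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the vertex, in the sets involved and over $\mathcal E$. They may depend on $\eta$.

### S1. Proof of Lemma 1

We have $0\le b\gamma^\top G\gamma\le bR^2$. So the numerator of $\pi(\gamma\mid\mathscr D)$ and its normalizing constant each lie between $1$ and $e^{bR^2}$ times their values at $b=0$. The prior is therefore proportional to $e^\zeta\prod_je^{-A_j|S_j|}$ with $|\zeta|\le bR^2$.

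Multiplying the DAG-Wishart kernel by the likelihood of $X$ replaces $U$ by $U+X^\top X$ and $h_j$ by $h_j+n/2$. It therefore replaces $u_j$ by $Q_j$. The ratio of the two values of (2.2) is $2^{n/2}H_j^{-1/2}M_j$.

For the response, the Gaussian integral over $\beta_\gamma$ equals

$$
(2\pi\sigma^2)^{-n/2}H_0^{-1/2}\exp\{-(Q_0-2b_0)/(2\sigma^2)\}.
$$

This gives the first form of $M_0$. Integrating against $(\sigma^2)^{-a_0-1}e^{-b_0/\sigma^2}\,d\sigma^2$ gives the second. ∎

### S2. Proof of Lemma 2

For $0<t<1$, the standard bound $P(|\chi_n^2-n|\ge nt)\le2e^{-nt^2/8}$ holds (Wainwright, 2019, Example 2.11). Apply it with $t=5\sqrt{\log p/n}$ to $\|y\pm z\|^2$, where $y$ and $z$ range over $x_1,\dots,x_p,\varepsilon_0,\dots,\varepsilon_p$. Each such square is a bounded multiple of a $\chi_n^2$ variable. By polarization, there is a constant $C_0$ such that the event

$$
\mathcal E=\big\{|y^\top z-E\,y^\top z|\le C_0\sqrt{n\log p}\ \text{ for all such }y,z\big\}
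$$

has probability $1-O(p^{2-25/8})$. Part (a) follows.

Set $m^*=\epsilon_0\sqrt{n/\log p}/(2C_0)$. If $v$ has at most $m^*$ nonzero entries, then $\|v\|_1^2\le m^*\|v\|^2$, and

$$
\|Xv\|^2\ge n\epsilon_0\|v\|^2-C_0\sqrt{n\log p}\,\|v\|_1^2\ge n\epsilon_0\|v\|^2/2 .
$$

This is (b). For (c), note that $E\,x_i^\top\varepsilon_j=0$ when $i>j$. By (b),

$$
\|P_W\varepsilon_j\|^2\le\frac{2}{n\epsilon_0}\sum_{i\in W}(x_i^\top\varepsilon_j)^2=O(m^*\log p)=o(n).
$$

Since $\|\varepsilon_j\|^2=(1+o(1))n\sigma_j^2$ on $\mathcal E$, the claim about $Z_j(W)$ follows. ∎

### S3. Proof of Lemma 3

Fix $j$, and drop it from $T_j$, $A_j$, $\varepsilon_j$ and the functions defined above. Write

$$
J=S\cap T,\qquad W=S\cup T,\qquad r=|S\triangle T|\ge1,\qquad \ell=|T\setminus S|,\qquad F=Z(J)/Z(W).
$$

For large $n$ the hypotheses give

$$
A\ge\log p,\qquad A=o\big(n\min_{i\in T}\theta_{ji}^2\big),\qquad |T|A=o(n). \tag{S.1}
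$$

For $j=0$, the last two statements follow from $a=O(\log p)$ and Assumption 2. For $j\ge1$, they follow from part 2 of Condition 1 and $|T|s^2\le\|\theta_j\|^2=O(1)$.

**Step 1: a comparison point.** Start from the true coefficients and refit only those in $J$. That is, put $\bar\theta=\theta_j+v$, where $v\in\mathbb R^J$ satisfies $Xv=P_J\varepsilon$. Then $x_j-X\bar\theta=\varepsilon-P_J\varepsilon$, and $\|v\|=o(1)$ by Lemma 2(b,c).

The matrix $U_j$ has bounded operator norm, so (4.2) gives

$$
g(\bar\theta)+\|\nabla g(\bar\theta)\|^2=O(1+\|\bar\theta\|^2)=O(m\log p)=o(n). \tag{S.2}
$$

Because $g\ge0$ and $\theta_j,\bar\theta\in\mathbb R^T$,

$$
Z(W)\le Q(S),\qquad Z(T)\le Q(T)\le Z(J)+g(\bar\theta). \tag{S.3}
$$

In particular, Lemma 2(c) shows that $Z(J)$ and $Q(T)$ both equal $(1+o(1))n\sigma_j^2$.

**Step 2: reduction to $Q$.** We claim that, for a constant $C_1>0$ and some $\kappa=(1+o(1))n/2$,

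$$
\log\frac{w(S)}{w(T)}\le-rA+C_1(1+\ell A)+\kappa\log\frac{Q(T)}{Q(S)}. \tag{S.4}
$$

Consider the three factors of $w$ in turn. The prior factor contributes $-A(|S|-|T|)=-rA+2\ell A$.

For a positive definite matrix $B$, adding an index $i$ to a set $K$ multiplies $\det B_{KK}$ by the Schur complement $\min_{\theta\in\mathbb R^K}(e_i-\theta)^\top B(e_i-\theta)$. It therefore multiplies $H$ by a number between $1$ and

$$
\frac{(U_j)_{ii}+\|x_i\|^2}{\lambda_{\min}(U_j)}=p^{O(1)}.
$$

Hence $H(T)\le H(W)\le p^{O(\ell)}H(S)$, and the determinants contribute at most $O(\ell A)$.

It remains to show that $M(S)/M(T)\le C\{Q(T)/Q(S)\}^\kappa$ for a constant $C$.

- For $j=0$ and unknown variance, take $\kappa=n/2+a_0$.
- For $j=0$ and known variance, take $\kappa=Q(T)/(2\sigma_0^2)$ and apply $1-x\le-\log x$ to $x=Q(S)/Q(T)$.
- For $j\ge1$, take $\kappa=n/2+h(S)$. Uniformly over bounded $h>0$, we have $\Gamma(n/2+h)\asymp\Gamma(n/2)n^h$ and $1/\Gamma(h)\asymp h$. Also $\delta_1\le u\le\delta_2$. Thus
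$$
\frac{M(S)}{M(T)}\asymp\frac{h(S)}{h(T)}\Big\{\frac{Q(T)}n\Big\}^{h(T)-h(S)}\Big\{\frac{Q(T)}{Q(S)}\Big\}^{\kappa}.
$$
The first two factors are bounded, by Condition 1 and Step 1.

This proves (S.4).

**Step 3: large models.** Suppose that $|W|>m^*$. Then $r>m^*-m$, so $\ell\le m=o(r)$. By (S.2) and (S.3),

$$
\kappa\log\frac{Q(T)}{Q(S)}\le\kappa\log F+\kappa\,\frac{g(\bar\theta)}{Z(J)}=\kappa\log F+O(m\log p).
$$

Both $m\log p$ and $1+\ell A$ are $o(rA)$, so (S.4) gives the lemma in this case.

**Step 4: all other models.** Suppose that $|W|\le m^*$. Let $\hat\theta\in\mathbb R^S$ attain $Q(S)$, and put

$$
\Delta=\hat\theta-\bar\theta\in\mathbb R^W,\qquad t=\|X\Delta\|,\qquad \xi=\|(P_W-P_J)\varepsilon\|.
$$

For $i\in T\setminus S$ we have $\Delta_i=-\theta_{ji}$ exactly. By Lemma 2(b) and (S.1), for large $n$,

$$
\frac{\eta t^2}{4}\ge\frac{\eta n\epsilon_0}{8}\sum_{i\in T\setminus S}\theta_{ji}^2\ge4C_1\sigma_j^2\,\ell A. \tag{S.5}
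$$

Since $X\Delta$ lies in the range of $P_W$, the Cauchy–Schwarz inequality gives

$$
\|x_j-X\hat\theta\|^2=\|\varepsilon-P_J\varepsilon-X\Delta\|^2\ge Z(J)-2\xi t+t^2 .
$$

By convexity, (S.2) and Lemma 2(b),

$$
g(\hat\theta)\ge g(\bar\theta)-o(\sqrt n)\|\Delta\|\ge g(\bar\theta)-2t .
$$

Add these two inequalities and use (S.3) to obtain

$$
Q(T)-Q(S)\le2\xi t+2t-t^2 .
$$

Now $2t\le4/\eta+\eta t^2/4$, and $2\xi t\le(1+\eta)\xi^2+(1-\eta/2)t^2$ because $(1+\eta)(1-\eta/2)\ge1$. With (S.5), these give

$$
Q(T)-Q(S)\le\Lambda:=(1+\eta)\xi^2+4/\eta-4C_1\sigma_j^2\,\ell A .
$$

By Lemma 2(c) and (S.1), $|\Lambda|=o(n)$. Therefore

$$
\kappa\log\frac{Q(T)}{Q(S)}\le-\kappa\log\Big\{1-\frac{\Lambda}{Q(T)}\Big\}=(1+o(1))\frac{\Lambda}{2\sigma_j^2}.
$$

Finally,

$$
\xi^2=Z(J)(1-1/F)\le Z(J)\log F=(1+o(1))\,n\sigma_j^2\log F .
$$

Hence, for large $n$,

$$
\kappa\log\frac{Q(T)}{Q(S)}\le(1+2\eta)\frac n2\log F+O(1)-C_1\ell A .
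$$

Insert this in (S.4). The terms in $\ell A$ cancel, and the remaining constant is at most $\eta rA$ for large $n$. ∎

### S4. Proof of Theorem 1

Choose $\eta>0$ so small that

$$
(1-3\eta)\alpha_0\ge1+\delta,\qquad(1-3\eta)\alpha_1\ge2+\delta .
$$

Put $\lambda=1-2\eta$ and $y=\lambda(1+2\eta)n/2=(1-4\eta^2)n/2$.

Fix $j$ and an admissible $S$ with $|S\triangle T_j|=r\ge1$. Let $\nu=n-|S\cup T_j|$, so that $\nu\ge n-2R=(1-o(1))n$. The columns indexed by $S\cup T_j$ are almost surely linearly independent, and by (2.1) they are independent of $\varepsilon_j$. Conditioning on them shows that $F_j(S)$ has the law of $1+\chi_r^2/\chi_\nu^2$, with independent chi-square variables.

Replacing $\chi_r^2$ by $\chi_{2r}^2$ makes this variable stochastically larger, and its reciprocal then has the $\mathrm{Beta}(\nu/2,r)$ law. Hence, for large $n$,

$$
E\,F_j(S)^y\le\frac{\mathrm B(\nu/2-y,\,r)}{\mathrm B(\nu/2,\,r)}=\prod_{i=0}^{r-1}\frac{\nu/2+i}{\nu/2+i-y}\le\Big(1-\frac{2y}\nu\Big)^{-r}\le\eta^{-2r}. \tag{S.6}
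$$

Let

$$
V=\sum_{j=0}^pV_j,\qquad V_j=\sum_{S\ne T_j}\frac{w_j(S)}{w_j(T_j)},
$$

where the inner sum runs over admissible sets. At most $p^r$ sets lie at distance $r$ from $T_j$. Apply the inequality $(\sum_k z_k)^\lambda\le\sum_k z_k^\lambda$ for $z_k\ge0$, then Lemma 3 and (S.6). Since $\lambda(1-\eta)\ge1-3\eta$,

$$
E\big[V^\lambda\,\mathbb I_{\mathcal E}\big]\le\sum_{j=0}^p\sum_{r\ge1}\Big(\eta^{-2}\,p\,e^{-(1-3\eta)A_j}\Big)^r=O(p^{-\delta}).
$$

The last step holds because the ratio of the geometric series is $O(p^{-\delta})$ for $j=0$ and $O(p^{-1-\delta})$ for $j\ge1$.

Markov's inequality and $\bar P(\mathcal E)\to1$ now give $V=O_{\bar P}(p^{-\delta/\lambda})$. By Lemma 1,

$$
\frac1{\pi(\gamma_0,\mathscr D_0\mid Y,X)}-1\le e^{2bR^2}\Big\{\prod_{j=0}^p(1+V_j)-1\Big\}\le p^{o(1)}(e^V-1).
$$

Since $\lambda<1$, the right side is $o_{\bar P}(p^{-\delta})$. ∎

## References

Ben-David, E., Li, T., Massam, H. and Rajaratnam, B. (2016). High dimensional Bayesian inference for Gaussian directed acyclic graph models. arXiv:1109.4371.

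Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Ann. Statist.* 47, 319–348.

Cao, X. and Lee, K. (2021). Joint Bayesian variable and DAG selection consistency for high-dimensional regression models with network-structured covariates. *Statist. Sinica* 31, 1509–1530. arXiv:2004.09306.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *J. Amer. Statist. Assoc.* 88, 881–889.

Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Ann. Statist.* 47, 3413–3437.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* 23, 1822–1847.

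Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Ann. Statist.* 42, 789–817.

Peterson, C. B., Stingo, F. C. and Vannucci, M. (2016). Joint Bayesian variable and graph selection for regression models with network-structured predictors. *Stat. Med.* 35, 1017–1031.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.* 17, 565–591.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44, 2497–2532.

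Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51, 1058–1085.
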